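# Fixed Noisy Measurements Are Not Enough for Append-Only Private Microdata

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private microdata are commonly made by taking noisy linear measurements and fitting records to them. We show that this design can be exponentially worse than necessary when data arrive over $T$ steps and the published file is *append-only*, so that no synthetic record is ever withdrawn. We use event-level $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$, $0<\delta\le 1/T$ and $\epsilon T$ large.

For two-way marginals on $\lceil\log_2(\epsilon T)\rceil$ binary attributes, every append-only postprocessing of linear measurements fixed in advance has per-query error $\Omega(T^{1/3}\epsilon^{-2/3})$. This holds for all measurement queries and all data-independent additive noise, and it is tight up to logarithmic factors. In contrast, a mechanism that shapes its noise to the data has error $O(\frac d\epsilon\log^5\frac{4dT}{\epsilon\delta})$ for any $d$ counting queries on any finite universe. For these marginals, that bound is polylogarithmic in $T$. Its linear dependence on $d$ is optimal in the worst case, up to logarithmic factors, once $\epsilon T\ge d^3$.

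## 1 Introduction

Statistical agencies are often required to publish microdata, meaning a file of records. Abowd et al. [1] proved that this format has a statistical price under differential privacy. If the sum of $d$ disjoint counts must stay accurate, some of the counts lose a factor logarithmic in $d$. They asked for all the tradeoffs that microdata impose. They also advised producing microdata by postprocessing unbiased noisy measurements.

For a single release, that advice costs little. Fitting records to Gaussian or Laplace measurements in the maximum norm loses only a logarithmic factor in the number of queries. The same is true on a stream if the file may be rewritten at each step.

Many files, however, only grow. Registers of births, case reports and transactions are examples. A synthetic register should behave in the same way, since users who have consumed a record cannot easily give it back. Equivalently, the difference between any two releases should itself be microdata. We show that fixed noisy measurements can be exponentially suboptimal under this requirement.

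Following [1], we distinguish two criteria. If $D_t$ and $\widetilde D_t$ are the true and published files at time $t$, then

$$
\underbrace{\max_{t,q}\Big(E\,(q(\widetilde D_t)-q(D_t))^2\Big)^{1/2}}_{\text{per-query error}}
\le
\underbrace{\Big(E\max_{t,q}\,(q(\widetilde D_t)-q(D_t))^2\Big)^{1/2}}_{\text{simultaneous error}}. \tag{1}
$$

Both are taken in the worst case over streams. Our lower bounds apply to the smaller quantity, and our main upper bound applies to the larger one.

Take $\epsilon=1$, $\delta=T^{-2}$, and the two-way marginals of $k=\log_2T$ binary attributes. Then:

- Every append-only mechanism that postprocesses fixed noisy linear measurements has per-query error $\Omega(2^{k/3})$. Measuring other queries, even every cell of the full table, does not help (Theorem 1).
- Another append-only mechanism has simultaneous error $O(k^7)$ (Theorem 4).

We also determine what the append-only format costs when the mechanism is unrestricted. For $\epsilon\le1$, $0<\delta\le1/T$ and $\epsilon T\ge d^3$, the worst-case error over workloads of $d$ counting queries is $\widetilde\Theta(d/\epsilon)$ (Theorems 2 and 4). A file that may be rewritten achieves $\widetilde O(\sqrt d/\epsilon)$. Throughout, tildes hide powers of $\log\frac{4dT}{\epsilon\delta}$.

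**Limitations.** The horizon is known, streams are fixed before the mechanism runs, and privacy protects one record. Theorem 1 does not cover systems that keep choosing new measurements from earlier answers. Theorem 4 needs $\delta>0$, has large constants, and optimizes over the record universe. We report no experiments.

## 2 Preliminaries

Records come from a finite universe $\mathcal X$. A *workload* $Q$ consists of $d$ counting queries $q:\mathcal X\to\{0,1\}$, one of which is the sum query $q_*\equiv1$. For a function $f$ on $\mathcal X$ and a weighted dataset $D$, we write $f(D)$ for the weighted sum of $f$ over $D$.

Let $a(z)=(q(z))_{q\in Q}$, and let $\mathcal K$ be the convex cone generated by these vectors. Thus $\mathcal K$ is the set of answer vectors of nonnegatively weighted datasets.

### 2.1 Differential Privacy on Streams

A stream is a sequence $x_1,\dots,x_T\in\mathcal X\cup\{\bot\}$, where $\bot$ means that no record arrives. The dataset $D_t$ contains the records among $x_1,\dots,x_t$.

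**Definition 1 (Differential privacy [2, 3]).** Two streams are neighbors if one is obtained from the other by replacing one record with $\bot$. A mechanism $M$ is $(\epsilon,\delta)$-DP if $P(M(x)\in S)\le e^\epsilon P(M(x')\in S)+\delta$ for all neighbors $x,x'$ and all sets $S$ of complete output sequences.

**Definition 2 (Append-only).** An append-only mechanism starts with an empty file. At time $t$, having seen only $x_1,\dots,x_t$, it adds records with nonnegative weights. The resulting file is $\widetilde D_t$.

Allowing weights only strengthens the lower bounds. Our main algorithm uses unit weights.

For $f$ in the span of $Q$, let $\|f\|_Q$ be the minimum of $\sum_q|c_q|$ over representations $f=\sum_qc_qq$. Write $\nu_t=\widetilde D_t-D_t$. If the per-query error is at most $C$, then for every fixed stream,

$$E|f(\nu_t)|\le C\|f\|_Q. \tag{2}$$

### 2.2 Measurement-Based Mechanisms

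**Definition 3 (Measurement-based).** A *design* consists of maps $\psi_{t,s}:\mathcal X\cup\{\bot\}\to\mathbb R^{m_t}$ with $\psi_{t,s}(\bot)=0$, together with a joint law for noise vectors $\xi_1,\dots,\xi_T$ that are independent of the data. Its measurements are

$$Y_t=\sum_{s\le t}\psi_{t,s}(x_s)+\xi_t .$$

An $(\epsilon,\delta)$ *measurement-based* mechanism uses a design for which $(Y_1,\dots,Y_T)$ is $(\epsilon,\delta)$-DP. It computes its output at time $t$ from $Y_1,\dots,Y_t$ and its own coins. The design may be drawn at random in advance, provided that every draw is private.

The definition places no restriction on the dimension, the measured queries, the noise law or the fitting procedure. It includes the tree mechanism [3, 4], matrix mechanisms and noisy linear sketches.

As a benchmark, the tree mechanism with Gaussian noise answers any workload with simultaneous error $\widetilde O(\sqrt d/\epsilon)$. Fitting a new file to these answers in the maximum norm at each step at most doubles the error.

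## 3 The Price of Append-Only Microdata

### 3.1 Lower Bounds

The first bound applies to any workload from which the second moments of three numerical attributes can be computed. All proofs are in the appendix.

**Theorem 1 (Measurement-based mechanisms).** Let $\mathcal X=\{0,\frac1G,\dots,\frac{G-1}G\}^3$. Suppose $\|f\|_Q\le\kappa$ for every monomial $f$ of degree at most two in the coordinates. Let $\epsilon\le1$ and $\delta\le1/T$, and suppose that $G$ and $\epsilon T$ exceed an absolute constant. Then every append-only $(\epsilon,\delta)$ measurement-based mechanism has per-query error

$$\Omega\left(\frac{\min\{G,\ (\epsilon T)^{1/3}\}}{\kappa\,\epsilon}\right).$$

By the *two-way marginal workload* we mean $q_*$ together with all cells of all one-way and two-way tables.

**Corollary 1.** Under the same conditions on $\epsilon,\delta,T$, these mechanisms have per-query error

- **(a)** $\Omega(T^{1/3}\epsilon^{-2/3})$ for two-way marginals on $\lceil\log_2(\epsilon T)\rceil$ binary attributes;
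- **(b)** $\Omega(T^{1/3}\epsilon^{-2/3})$ for axis-parallel boxes in a three-dimensional grid of side $\lceil(\epsilon T)^{1/3}\rceil$;
- **(c)** $\Omega(K/\epsilon)$ for two-way marginals on nine attributes with $K$ categories each, if $K$ is large and $\epsilon T\ge K^9$.

In (c), each record affects only 46 queries, however large $K$ is.

The hard stream consists of records near a plane that performs a slow random walk. Adaptive measurements could zoom in on the plane. Fixed measurements cannot, because the average of any bounded function over a plane in $\mathbb R^3$ changes slowly at most planes. The mechanism therefore keeps appending records slightly off the current plane. Squared distance to a plane is nonnegative, so later records cannot cancel these mistakes.

**Remark 1.** Occasional redesign does not remove the problem. Suppose a new private design may be chosen from earlier outputs at $R$ predetermined times. Feed the mechanism $\bot$ until its longest period begins. The design for that period is then independent of the data in it, so Theorem 1 applies with $T$ replaced by $\lfloor T/(R+1)\rfloor$.

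The second bound applies to every mechanism. Its workload is specially constructed.

**Theorem 2 (All mechanisms).** Let $\epsilon\le1$ and $\delta\le1/T$, and suppose that $d$ and $\epsilon T$ exceed an absolute constant. There is a workload of at most $d$ counting queries on which every append-only $(\epsilon,\delta)$-DP mechanism has per-query error

$$\Omega\left(\frac1\epsilon\min\left\{\frac d{\log^3d},\ \frac{(\epsilon T)^{1/3}}{\log(\epsilon T)}\right\}\right).$$

### 3.2 Upper Bounds

**Theorem 3 (Measurement-based mechanisms).** Suppose $Q$ can be answered on a single dataset with $(\epsilon,\delta)$-DP by adding a centered, data-independent Gaussian vector whose coordinates have variance at most $s^2$. Then there is an append-only $(\epsilon,\delta)$ measurement-based mechanism, using weighted records, with per-query error $O(1+T^{1/3}(s\log 2d)^{2/3})$.

For parts (a) and (b) of Corollary 1, we get $s=\widetilde O(1/\epsilon)$ by measuring the marginals or the dyadic boxes. Those two lower bounds are therefore tight up to logarithmic factors.

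**Theorem 4 (Data-shaped noise).** Let $0<\epsilon\le1$ and $0<\delta\le1/2$. For every workload of $d$ counting queries on a finite universe, there is an append-only $(\epsilon,\delta)$-DP mechanism that outputs unit-weight records and has simultaneous error

$$O\left(\frac d\epsilon\log^5\frac{4dT}{\epsilon\delta}\right).$$

The bound does not depend on the size of the universe. With Corollary 1(a), it gives the exponential separation. With Theorem 2, it gives the rate $\widetilde\Theta(d/\epsilon)$.

## 4 Algorithms

**Baseline: Block Fitting (Theorem 3).** Divide time into blocks of length $B$, and let $y_j$ be the answer vector of block $j$ plus fresh Gaussian noise. Set $p=\max\{2,\log d\}$ and $\rho_0=0$. At the end of block $j$:

1. Choose $w_j\in\mathcal K$ minimizing $\|\rho_{j-1}+y_j-w_j\|_p$.
2. Append a weighted dataset with answers $w_j$.
3. Set $\rho_j=\rho_{j-1}+y_j-w_j$.

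**Data-Shaped Noise (Theorem 4).** The idea is to add noise by slightly reweighting true records, which keeps the result inside $\mathcal K$. Such noise hides a record only if other records cover its direction, so Step 1 delays records until they are covered. The noise must also be prevented from accumulating, although it can be corrected only along the directions of current records. Step 2 does this with mean-reverting processes at logarithmically many speeds.

Pad $T$ to a power of two. For a large absolute constant $C_0$, set

$$L=\Big\lceil C_0\log\tfrac{4dT}{\epsilon\delta}\Big\rceil,\quad \tau=\frac{\epsilon}{L^4},\quad \lambda=\frac\tau{dT^2},\quad r=\Big\lceil\log_2\frac{dT}\tau\Big\rceil,\quad B=\frac{32d}\tau+1,$$

$$\eta=\frac1{3Bd},\qquad \sigma^2=\frac1{4\tau L\eta},\qquad J=\log_2T+2,\qquad \eta_j=2^{-j}\eta .$$

Process the nodes $n=1,\dots,2T-1$ of the binary tree over time in postorder, each as soon as its interval ends. A leaf receives its record, if any, with mass $m_i=1$. An internal node receives whatever its children pass up. Initialize $e_0^0=\dots=e_0^J=0\in\mathbb R^d$. At node $n$, do the following.

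**Step 1 (Select).** Write $v_i=c_i\,a(x_i)$ and $\Sigma=\lambda I+\sum_iv_iv_i^\top$, summing over the received records. Start with $c_i=2^{-r}m_i$ and repeat for $2r$ rounds:

- Draw $L$ independent *sketch vectors* $g\sim N(0,\Sigma^{-1})$. Let $\hat\ell_i$ be the average of $\langle g,v_i\rangle^2$ over them.
- Double every $c_i$ for which $c_i<m_i$ and $\hat\ell_i\le\tau/8$. Then update $\Sigma$.

Let $u_n=\sum_iv_i$ and $\Sigma_n=\Sigma$ be the final values. Pass each record with $c_i<m_i$ to the parent, with mass $m_i-c_i$. The root discards these records.

**Step 2 (Perturb).** For $j=0,\dots,J$, draw a fresh $g_n^j\sim N(0,\Sigma_n^{-1})$ and set

$$y_n^j=-\eta_je_{n-1}^j+\sigma\sqrt{\eta_j}\,g_n^j,\qquad e_n^j=e_{n-1}^j+\Sigma_ny_n^j .$$

Let $y_n=\sum_jy_n^j$ and $o_n=u_n+\Sigma_ny_n$.

**Step 3 (Append).** Add the Euclidean projection of $o_n$ onto $\mathcal K$ to a carry vector, which is initially zero. By Carathéodory's theorem, the carry equals $\sum_zw_za(z)$ with $w_z\ge0$ and at most $d$ nonzero terms. Append $\lfloor w_z\rfloor$ copies of each $z$, and keep the remainder as the new carry. If this would take the file above $2T$ records, stop appending permanently instead.

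Step 3 uses the data only through the vectors $o_n$.

## 5 Related Work

The closest work is [1], which builds on Balcer and Vadhan [5] and concerns a single release. Continual counting began with [3, 4], and Chan, Shi and Song [4] also showed how to make a single counter monotone.

Streaming synthetic data are studied by He, Vershynin and Zhu [6] and by Kumar, Strohmer and Vershynin [7]. The baseline in [7] appends independent synthetic batches and has an error bound polynomial in time. Their main algorithm refits the file. Bun et al. [8] require a different kind of consistency, in which a fixed synthetic population acquires new attributes.

Jain et al. [9] prove lower bounds with exponent $1/3$ for continually releasing certain nonlinear statistics. Andersson et al. [10] prove lower bounds for data-independent mechanisms under an edit-based notion of neighbors. Our queries are linear and our neighbors are standard, so the difficulty here comes from the output format.

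Theorem 1 is related in spirit to Rote's pursuit game [11], where a pursuer with imprecise observations falls behind at rate $t^{1/3}$. Our record-by-record hybrid resembles that of Cheu and Ullman [12]. Lemma 1 is a form of the classical smoothing property of the Radon transform [13].

Step 1 draws on leverage-score reweighting [14], the privacy of Gaussian sketches [15], private preconditioning [16] and covariance-shaped noise [17]. Step 2 draws on the self-balancing walk [18] and on geometrically spaced time scales for continual counting [19]. Its new ingredient is Lemma 6, which gives privacy when the noise is confined to an arbitrary changing sequence of ellipsoids.

## 6 Conclusions, Future Work, and Broader Impact

For append-only microdata, restricting to fixed noisy measurements can raise the error from polylogarithmic to polynomial in the length of the stream. Two questions remain open here. Which workloads admit accurate append-only postprocessing? Is the dependence on the number of redesigns in Remark 1 tight?

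### Broader Impact

The advice of [1] was given for a single release, and our results do not contradict it there. For the workloads of Corollary 1, an agency that wants low worst-case error must either allow revisions or go beyond fixed measurements. It can still publish unbiased noisy measurements alongside the file, using a separate part of its privacy budget.

## A Appendix

### A.1 Proofs of Lower Bound Results

Both proofs use a random stream made of $S$ batches followed by $\bot$'s. In this subsection, $t$ indexes batches, $W_t$ is the weighted dataset appended during batch $t$, and $\nu_t$ is the residual at the end of that batch. The per-query error is $C$. We apply (2) after conditioning on all the randomness used to build the stream.

**Lemma 1.** Let $g:\mathbb R^3\to[-1,1]$ be measurable and vanish outside $[0,1]^3$. For $\alpha=(\alpha_0,\alpha_1,\alpha_2)$, put

$$R_g(\alpha)=\int_{[0,1]^2}g(w_1,w_2,\alpha_0+\alpha_1w_1+\alpha_2w_2)\,dw .$$

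Then for every $\Delta\in\mathbb R^3$,

$$\int_{\mathbb R^3}|R_g(\alpha+\Delta)-R_g(\alpha)|^2d\alpha\le4\pi^2\|\Delta\|_1^2 .$$

*Proof.* Let $\hat g(w,\omega)$ be the Fourier transform of $g$ in its third variable. The Fourier transform of the difference in the variable $\alpha_0$ is

$$\int_{[0,1]^2} b_\omega(w)e^{2\pi i\omega(\alpha_1w_1+\alpha_2w_2)}dw,\qquad b_\omega(w)=\hat g(w,\omega)\big(e^{2\pi i\omega(\Delta_0+\Delta_1w_1+\Delta_2w_2)}-1\big).$$

For $\omega\neq0$, Plancherel's theorem in two dimensions shows that its squared modulus integrates over $(\alpha_1,\alpha_2)$ to

$$\omega^{-2}\int|b_\omega|^2dw\le4\pi^2\|\Delta\|_1^2\int|\hat g(w,\omega)|^2dw .$$

Integrate over $\omega$, apply Plancherel's theorem in one dimension, and use $\int g^2\le1$. ∎

**Lemma 2.** Fix an $(\epsilon,\delta)$-DP design with $\epsilon\le1$, and fix a time $s$. There are a probability measure $\Lambda$ and functions $g_y:\mathcal X\to[-1,1]$ with the following property. For any fixed values of the other stream entries, changing the law of $x_s$ from $P$ to $P'$ changes the law of the measurements, in total variation distance, by at most

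$$2\delta+\epsilon\int|E_Pg_y-E_{P'}g_y|\,d\Lambda(y).$$

*Proof.* The other entries only translate the measurements, so we may take them to be $\bot$. Let $\Lambda_z$ be the law of the measurements when $x_s=z$, and let $\Lambda=\Lambda_\bot$. Take the density of the absolutely continuous part of $\Lambda_z$ with respect to $\Lambda$, and clip it to $[e^{-\epsilon},e^\epsilon]$. Call the result $f_z$.

The positive part of $\Lambda_z-f_z\Lambda$ is $(\Lambda_z-e^\epsilon\Lambda)_+$, and its negative part is $(e^{-\epsilon}\Lambda-\Lambda_z)_+$. By privacy, each has mass at most $\delta$. Set $g_y(z)=(f_z(y)-1)/(2\epsilon)$, which lies in $[-1,1]$. The $L^1$ distance between the two mixtures is then at most $4\delta+2\epsilon\int|E_Pg_y-E_{P'}g_y|\,d\Lambda$. Total variation distance is half of this. ∎

**Proof of Theorem 1.** Set

$$n=\lfloor\min\{G/480,(\epsilon T)^{1/3}\}\rfloor,\qquad S=n^2,\qquad \mu=\frac1{30n},\qquad B=\Big\lfloor\frac n{320\epsilon}\Big\rfloor .$$

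By assumption we may take $n\ge320$. Then $B\ge n/(640\epsilon)$ and $SB\le T$. Note also that $\kappa\ge1$.

*The stream.* Let $\alpha^0$ be uniform in the cube of half-width $1/20$ around $(1/2,0,0)$. Let $\Delta^1,\dots,\Delta^S$ be independent and uniform on $[-\mu,\mu]^3$. Call batch $t$ *live* if $\alpha^{t-1}$ lies in the concentric cube of half-width $1/10$. Put $\alpha^t=\alpha^{t-1}+\Delta^t$ if batch $t$ is live, and $\alpha^t=\alpha^{t-1}$ otherwise.

By Kolmogorov's maximal inequality in each coordinate, all batches are live with probability at least $1-400S\mu^2\ge1/2$. Every $\alpha^t$ is within $3/20$ of the center in each coordinate.

Let $P_\alpha$ be the law of $(w_1,w_2,\alpha_0+\alpha_1w_1+\alpha_2w_2)$, with $w$ uniform on $[0,1)^2$, rounded down to the grid. For $\alpha=\alpha^t$, the third coordinate lies in $(0,1)$. Batch $t$ is a dataset $X_t$ of $B$ independent draws from $P_{\alpha^t}$.

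*The potential.* Let $F_t(z)=(z_3-\alpha^t_0-\alpha^t_1z_1-\alpha^t_2z_2)^2$. Since $\|\alpha^t\|_1\le1$, we have $\|F_t\|_Q\le4\kappa$. Hence

$$E\,F_S(\nu_S)\le4\kappa C. \tag{3}$$

The potential starts at zero, and its increment is

$$F_t(\nu_t)-F_{t-1}(\nu_{t-1})=(F_t-F_{t-1})(\nu_{t-1})-F_t(X_t)+F_t(W_t). \tag{4}$$

*First term.* The step $\Delta^t$ is independent of $(\alpha^{t-1},\nu_{t-1})$. In a live batch, averaging $F_t-F_{t-1}$ over $\Delta^t$ gives $\frac{\mu^2}3(1+z_1^2+z_2^2)$. In any other batch the difference is zero. By (2), this term has expectation at least $-\mu^2\kappa C$.

*Second term.* True records miss the plane only through rounding. Thus $F_t(X_t)\le B(2/G)^2\le B\mu^2/64$.

*Third term.* Define

$$U=\mathbf 1[t\text{ live}]\cdot\min\{B,\ \text{weight of }W_t\text{ on }\{F_t\ge\mu^2/4\}\}.$$

Weights are nonnegative, so $F_t(W_t)\ge\mu^2U/4$.

Consider a comparison experiment in which $\alpha^t$ is drawn as before, but $X_t$ is drawn from $P_{\alpha^{t-1}}$. There, $\Delta^t$ is independent of $(\alpha^{t-1},W_t)$. Since $\Delta^t_0$ is uniform on an interval of length $2\mu$, in a live batch each fixed $z$ has $F_t(z)\ge\mu^2/4$ with probability at least $1/2$. Accuracy of $q_*$ gives $E|q_*(W_t)-B|\le2C$. Using $\min\{B,\theta w\}\ge\theta\min\{B,w\}$ for $\theta\in[0,1]$, we get

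$$E_{\rm comp}U\ge\tfrac12E_{\rm comp}\big[\mathbf 1[t\text{ live}]\min\{B,q_*(W_t)\}\big]\ge B/4-C .$$

We now bound the distance between the two experiments. Condition on the design, on $\alpha^0,\dots,\alpha^t$ and on the earlier records. Later entries do not affect $W_t$, so set them to $\bot$. Switch the $B$ records of the batch from one law to the other, one at a time, and apply Lemma 2 to each switch.

The functions $g_y$ do not depend on the walk. After composing $g_y$ with rounding, we have $E_{P_\alpha}g_y=R_{g_y}(\alpha)$. In a live batch, $\alpha^{t-1}$ equals $\alpha^0+\sum_{s<t}\Delta^s$, a random variable with density at most $1000$ that is independent of $\Delta^t$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$E|R_{g_y}(\alpha^t)-R_{g_y}(\alpha^{t-1})|\le\sqrt{1000}\cdot2\pi\cdot3\mu\le600\mu .$$

So the two joint laws of $(\alpha^{t-1},\alpha^t,W_t)$ are within total variation distance

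$$B(2\delta+600\epsilon\mu)\le 2/S+1/16\le1/8 .$$

Since $0\le U\le B$, the real experiment has $EU\ge B/8-C$.

*Conclusion.* The expectation of (4) is at least

$$-\mu^2\kappa C-\frac{B\mu^2}{64}+\frac{\mu^2}4\Big(\frac B8-C\Big)\ge\mu^2\Big(\frac B{64}-2\kappa C\Big).$$

Sum over $t$, use $S\mu^2=1/900$, and compare with (3). This gives $B/64\le3602\,\kappa C$, so $C=\Omega(n/(\kappa\epsilon))$. ∎

**Proof of Corollary 1.**

(a) With $k$ attributes, read three groups of $\lfloor k/3\rfloor$ bits as binary expansions. Fix any spare bits in the input and ignore them in the output. A monomial of degree at most two is a combination of conjunctions of at most two bits, with nonnegative coefficients summing to at most one. Thus $\kappa=1$ and $G=2^{\lfloor k/3\rfloor}$.

(b) Use $z_i=\frac1G\sum_{b=1}^{G-1}\mathbf 1[z_i\ge b/G]$. A product of two such indicators is the indicator of a box, so $\kappa=1$.

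(c) Read three groups of three attributes as expansions in base $K$, so that $G=K^3$. Each monomial is a sum of at most nine functions, each bounded by one and depending on at most two attributes. Thus $\kappa\le9K^2$. ∎

**Proof of Theorem 2.** Let $n\ge64$ be a power of two with $n^3\le\epsilon T$. Put $m=\lfloor1/\epsilon\rfloor$ and $S=n^2=2^h$. We construct $O(n\log^2n)$ queries that force $C=\Omega(mn/\log n)$. Taking the largest $n$ allowed by $d$ and $T$ then proves the theorem. We may assume $C\le mn$.

Informally, true records buy items just before their prices rise. Accurate microdata must reproduce the resulting profit, but privacy prevents the mechanism from timing its purchases.

*The workload.* A record is $z=(v,\phi_0,\dots,\phi_h)$, where $v\in[n]$, $\phi_j\in\mathbb Z^n$, $\phi_h=0$, and $\|\phi_j-\phi_{j+1}\|_\infty\le2^j$ for $j<h$. Its *price* is $p(z)=\phi_0(v)\in(-S,S)$.

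Each $\phi_j$ takes at most $(2S)^n$ values. By the Gilbert–Varshamov bound, these values can be encoded in a binary code of length $O(n\log n)$ and relative distance $1/4$. The queries are:

- the sum query and the $n$ indicators of the value of $v$;
- the $h+1$ binary digits of $p+S$;
- the code bits of $\phi_0,\dots,\phi_{h-1}$.

*The stream.* Let $s_1,\dots,s_S$ be independent and uniform in $\{\pm1\}^n$. Put $\theta_t=\sum_{i\le t}s_i$ and $\phi_j^t=\theta_{2^j\lfloor(t-1)/2^j\rfloor}$. Batch $t$ has $m$ time slots for each $v$. They hold copies of $(v,\phi_0^t,\dots,\phi_h^t)$ if $s_t(v)=1$, and $\bot$ otherwise. These are valid records with price $\theta_{t-1}(v)$. The total length is $mn^3\le T$.

Let $F(z)=\theta_S(v)-p(z)$. Its expected sum over the true records is $mnS/2$. Also $E\|F\|_Q\le E\|\theta_S\|_1+3S\le4S$. The steps after batch $t$ are independent of $(s_1,\dots,s_t,W_t)$, so (2) gives

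$$\frac{mnS}2-4SC\le\sum_{t,v}E[s_t(v)Y_{t,v}]+\sum_tE\,f_t(W_t). \tag{5}$$

Here $Y_{t,v}$ is the weight that $W_t$ puts on item $v$, and $f_t(z)=\theta_{t-1}(v)-p(z)$.

*The first sum.* Flipping $s_t(v)$ changes only $m$ stream entries up to the end of batch $t$. Fix all other signs, and let $P_\pm$ be the two laws of $Y_{t,v}$, with means $M_\pm$. By group privacy, $(P_+-3P_-)_+$ has mass at most $3m\delta\le3/n^3$. Accuracy gives $(E\,Y_{t,v}^2)^{1/2}\le m+2C\le3mn$. By the Cauchy–Schwarz inequality,

$$M_+\le3M_-+3mn\sqrt{3/n^3}\le3M_-+3m/4 .$$

Rearranging and averaging gives $E[s_t(v)Y_{t,v}]\le\frac12EY_{t,v}+3m/16$. The expected total appended weight is at most $mnS/2+C$. So the first sum in (5) is at most $7mnS/16+C/2$.

*The second sum.* Let $H_j^t(z)$ be four times the fraction of positions where the codewords of $\phi_j$ and $\phi_j^t$ differ. Then $\|H_j^t\|_Q\le8$. Moreover, $H_j^t(z)=0$ if $\phi_j=\phi_j^t$, and $H_j^t(z)\ge1$ otherwise.

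Let $i$ be the least index with $\phi_i=\phi_i^t$. It exists because $\phi_h=\phi_h^t=0$. Both $\phi_0$ and $\phi_0^t=\theta_{t-1}$ are within $2^i-1$ of $\phi_i$ in each coordinate. Hence

$$f_t(z)\le2(2^i-1)\le\sum_{j<h}2^{j+1}H_j^t(z).$$

Over each aligned block of $2^j$ batches, the function $H_j^t$ does not change, and it vanishes on the true records of the block. Applying (2) at both ends of the block shows that $\sum_tE\,H_j^t(W_t)\le16C$ over that block. There are $S/2^j$ such blocks, so the second sum in (5) is at most $32hSC$.

Substituting both bounds into (5) gives $mnS/16\le(32h+5)SC$, as required. ∎

### A.2 Proofs of Upper Bound Results

**Proof of Theorem 3.** Each record affects one block, so the measurements are private. Let $\xi_j$ be the noise in $y_j$. The true answer vector of block $j$ is a feasible choice of $w_j$, so $\|\rho_j\|_p\le\|\rho_{j-1}+\xi_j\|_p$.

For $p\ge2$, the standard smoothness inequality for $\ell_p$ states that

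$$\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2 .$$

The noise $\xi_j$ is symmetric and independent of $\rho_{j-1}$. Also $E\|\xi_j\|_p^2\le d^{2/p}ps^2=O(ps^2)$. Hence $E\|\rho_j\|_p^2=O(jp^2s^2)$.

After block $j$, the true answers minus the published answers equal $\rho_j-\sum_{i\le j}\xi_i$. An unfinished block adds at most $B$. The per-query error is thus $O(B+ps\sqrt{T/B})$. Take $B=\lceil T^{1/3}(ps)^{2/3}\rceil$. ∎

We now turn to Theorem 4 and use the parameters of Section 4. We write $|\cdot|$ for the Euclidean norm. For large $C_0$, we have $r\le L$ and $J+3\le L$.

"With high probability" means outside a union of $\mathrm{poly}(d,T,L)$ events, each of probability $e^{-\Omega(L)}$. For large $C_0$, such a union has probability at most $\min\{\delta,T^{-2}\}/20$. The constants hidden below do not depend on $C_0$.

**Lemma 3.** Let $P=N(b,V)$ and $P'=N(b',V')$. Suppose $V^{-1/2}V'V^{-1/2}=I+\rho ww^\top$ with $|w|=1$ and $|\rho|\le1/2$. Let $\beta^2=(b-b')^\top V'^{-1}(b-b')$. Under $P$,

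$$\log\frac{dP}{dP'}\le|\rho|(1+Z_1^2)+2\beta|Z_2|+\beta^2,$$

where $Z_1$ and $Z_2$ are standard normal variables, possibly dependent.

*Proof.* At the point $b+V^{1/2}Z$, the log ratio is

$$\tfrac12\log(1+\rho)-\frac{\rho\langle w,Z\rangle^2}{2(1+\rho)}+\langle Z,V^{1/2}V'^{-1}(b-b')\rangle+\frac{\beta^2}2 .$$

Since $V\preceq2V'$, the vector paired with $Z$ in the third term has length at most $\sqrt2\beta$. ∎

Let $\Gamma$ be the collection of all sketch vectors drawn in Step 1. **Given $\Gamma$, a record's values $c_i,m_i$ at every node and round depend only on that record and its arrival time.**

Let $x^+$ be a stream $x^-$ with at most one record added. Given $\Gamma$, the vectors $v_i$ are defined for every record of $x^+$, and they determine matrices $\Sigma^\pm$ for the two streams. These matrices agree except at the at most $L$ ancestors of the extra record's leaf, including the leaf itself. There, $\Sigma^+=\Sigma^-+vv^\top$, where $v$ is the extra record's current vector, or zero if it is no longer present.

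Fix the true input $x\in\{x^-,x^+\}$, and write $\Sigma$ for its matrices. Call $\Gamma$ *faithful* if, in every round and for every received record of $x^+$, the estimate $\hat\ell_i$ is within a factor two of the leverage $\ell_i=v_i^\top\Sigma^{-1}v_i$. Given the earlier rounds, $\hat\ell_i$ has the law of $\ell_i\chi_L^2/L$. So $\Gamma$ is faithful with high probability.

**Lemma 4.** If $\Gamma$ is faithful, then each node passes up at most $B$ records of $x^+$. Moreover, at every stage,

$$v_i^\top(\Sigma^\pm)^{-1}v_i\le2\tau,\qquad \eta\Sigma^\pm\preceq I,\qquad \eta|v_i|^2\le2\tau .$$

*Proof.* At the start of a node, $\ell_i\le4^{-r}d/\lambda\le\tau$. A coefficient is doubled only when $\ell_i\le\tau/4$, and $\Sigma$ only increases within a node. So $\ell_i\le\tau$ throughout. If $x=x^-$, then $\Sigma^+\succeq\Sigma$. If $x=x^+$, then $vv^\top\preceq\tau\Sigma$, and so $\Sigma^-\succeq(1-\tau)\Sigma$. This proves the first inequality.

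An unfinished record that is not doubled has $\ell_i>\tau/16$. The leverages of the records of $x$ sum to at most $d$, so this happens to at most $16d/\tau$ of them in each round. A record that is passed up was doubled fewer than $r$ times, so it missed more than $r$ of the $2r$ rounds. Hence at most $32d/\tau$ records of $x$ are passed up, and at most $B$ records of $x^+$.

Each node thus receives at most $2B$ records, and $\|\Sigma^\pm\|\le\lambda+2Bd\le1/\eta$. The third inequality follows from the first two. ∎

For the next two lemmas, fix positive definite matrices $\Sigma_n\preceq I/\eta$. Step 2 can be written as

$$e_n^j=(I-\eta_j\Sigma_n)e_{n-1}^j+\zeta_n^j,\qquad \sum_{i\le n}o_i=\sum_{i\le n}u_i+\sum_je_n^j, \tag{6}$$

where the innovations $\zeta_n^j\sim N(0,\sigma^2\eta_j\Sigma_n)$ are independent.

**Lemma 5.** The vectors $e_n^j$ and $y_n$ are centered Gaussians, with $\mathrm{Cov}(e_n^j)\preceq\sigma^2I$ and $\mathrm{Cov}(y_n)\preceq\Sigma_n^{-1}/(\tau L)$.

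*Proof.* The first bound follows by induction from $(I-\eta_j\Sigma_n)^2+\eta_j\Sigma_n\preceq I$. For the second, different levels $j$ are independent, and $\eta_jI\preceq\Sigma_n^{-1}$. Therefore

$$\mathrm{Cov}(y_n)\preceq\sum_j\sigma^2(\eta_j^2I+\eta_j\Sigma_n^{-1})\preceq4\sigma^2\eta\,\Sigma_n^{-1}=\Sigma_n^{-1}/(\tau L).\qquad∎$$

Each level eventually pulls its noise back, so no single level need hide a record forever. The next lemma shows that the levels can do so together. A displacement is handed from each level to the next slower one, using only the directions currently available.

**Lemma 6.** Suppose $v^\top\Sigma_{n_0}^{-1}v\le2\tau$. There is a deterministic shift $(f_n^j)$ of the innovations that adds $v$ to $\sum_je_n^j$ for all $n\ge n_0$, changes nothing before $n_0$, and satisfies

$$\sum_{j,n}(f_n^j)^\top(\sigma^2\eta_j\Sigma_n)^{-1}f_n^j\le8\tau^2L^2 .$$

*Proof.* Define vectors $p_n^j$, all zero for $n<n_0$, as follows. Set $p_n^{-1}=0$ for all $n$, and $p_n^J=v$ for $n\ge n_0$. For $0\le j<J$, set

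$$p_{n_0}^j=v,\qquad p_n^j=(I-\eta_j\Sigma_n)p_{n-1}^j\quad(n>n_0).$$

Shift $e_n^j$ by $p_n^j-p_n^{j-1}$. For $n\ge n_0$, these shifts sum over $j$ to $v$.

By (6) and $\eta_{j-1}=2\eta_j$, the only nonzero innovation shifts are $f_{n_0}^0=v$ and, for $n>n_0$,

$$f_n^j=\eta_j\Sigma_np_{n-1}^{j-1}\quad(1\le j<J),\qquad f_n^J=\eta_J\Sigma_n(p_{n-1}^{J-1}+v).$$

For every vector $p$, we have $|(I-\eta_j\Sigma_n)p|^2\le|p|^2-\eta_j\,p^\top\Sigma_np$. Telescoping gives, for $0\le j<J$,

$$\eta_j\sum_{n>n_0}(p_{n-1}^j)^\top\Sigma_np_{n-1}^j\le|v|^2 .$$

Level $0$ contributes at most $2\tau/(\sigma^2\eta)$ to the sum in the lemma. Each level $1\le j<J$ contributes at most $|v|^2/(2\sigma^2)$. Level $J$ contributes at most

$$\frac{2\eta_J}{\sigma^2}\sum_{n>n_0}\Big((p_{n-1}^{J-1})^\top\Sigma_np_{n-1}^{J-1}+v^\top\Sigma_nv\Big)\le\frac{(1+4T2^{-J})|v|^2}{\sigma^2}=\frac{2|v|^2}{\sigma^2}.$$

Since $|v|^2\le2\tau/\eta$, the total is at most $(J+3)\cdot2\tau/(\sigma^2\eta)\le8\tau^2L^2$. ∎

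**Proof of Theorem 4.** The mechanism is append-only with unit weights by construction.

*Accuracy.* Condition on a faithful $\Gamma$. Expanding $\Sigma_n$ gives

$$o_n=\sum_i(1+\langle v_i,y_n\rangle)v_i+\lambda y_n .$$

By Lemmas 4 and 5, each $\langle v_i,y_n\rangle$ has variance at most $2/L$. Each coordinate of $\lambda y_n$ has variance at most $\lambda/(\tau L)=1/(dT^2L)$. So with high probability, all the coefficients $1+\langle v_i,y_n\rangle$ are nonnegative and $|\lambda y_n|\le1/T$ for all $n$. Every $o_n$ is then within $1/T$ of $\mathcal K$.

By (6), the error of any query at any time has four sources.

- **Delayed mass.** At most $L$ processed nodes have no processed parent, and each withholds mass at most $B$. This contributes at most $LB$.
- **Noise.** Each coordinate of $\sum_je_n^j$ has variance at most $L\sigma^2$. With high probability, all of them have absolute value at most $L\sigma=O(d\sqrt L/\tau)$.
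- **Projection.** The projections contribute at most $2$ in total.
- **Rounding.** The carry contributes at most $d$.

The sum is at most some $A=O(dL/\tau)=O(dL^5/\epsilon)$. The size cap ensures that the error never exceeds $2T$, which settles the case $A\ge T$. If $A<T$, the cap is not reached on the good event. The bad event has probability at most $T^{-2}$, so it adds $O(1)$ to the simultaneous error.

*Privacy.* It suffices to show that $(o_n)$ is private. We repeatedly use the following fact: if $\log(dP/dP')\le\epsilon'$ except with $P$-probability $\delta'$, then $P(S)\le e^{\epsilon'}P'(S)+\delta'$ for all $S$. Let $x$ be either of the neighbors $x^\pm$, and let $x'$ be the other.

**(i) The sketches.** Given the preceding sketches, the two inputs give different laws to at most $L\cdot2r\cdot L\le2L^3$ sketch vectors. When $\Gamma$ is faithful, Lemma 3 applies to each of these with $|\rho|\le2\tau$ and $\beta=0$. The corresponding variables $Z_1$ are standard normal given the past, so their squares sum to at most $4L^3$ with high probability. Hence, with high probability under $x$, the collection $\Gamma$ is faithful and its log-likelihood ratio against $x'$ is at most $12\tau L^3=O(\epsilon/L)$.

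Now fix a faithful $\Gamma$, and let $\mathcal O(u,\Sigma)$ denote the law of $(o_n)$ for given sequences $(u_n)$ and $(\Sigma_n)$. The two inputs give the same sequences except at $L$ or fewer nodes. At each of those nodes, $u_n^+=u_n^-+v$ and $\Sigma_n^+=\Sigma_n^-+vv^\top$ for a vector $v$ satisfying Lemma 4. We change the means and the covariances separately.

**(ii) The means.** Sum the shifts from Lemma 6 over the affected nodes. By (6), the law $\mathcal O(u^+,\Sigma^-)$ is obtained from $\mathcal O(u^-,\Sigma^-)$ by translating the Gaussian innovations by this sum. By the triangle inequality, the translation has Mahalanobis length $\beta\le\sqrt8\,\tau L^2$. Lemma 3 with $\rho=0$ bounds the log-likelihood ratio of the innovations by $2\beta\sqrt L+\beta^2=O(\epsilon/L)$ with high probability, in either direction.

**(iii) The covariances.** To compare $\mathcal O(u^+,\Sigma^-)$ with $\mathcal O(u^+,\Sigma^+)$, reveal the whole array $(e_n^j)$. By (6), the output is the same function of this array in both cases. The array consists of independent Markov chains with transitions

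$$N\big((I-\eta_j\Sigma_n^\pm)e_{n-1}^j,\ \sigma^2\eta_j\Sigma_n^\pm\big).$$

At most $L^2$ of these transitions differ. For each one, $|\rho|\le2\tau$, and the means differ by $\eta_jv\langle v,e_{n-1}^j\rangle$. By Lemma 5, $|\langle v,e_{n-1}^j\rangle|\le\sigma|v|\sqrt L$ with high probability under either law. Lemma 4 then gives

$$\beta\le\frac{\sqrt{2\tau\eta_j}}{\sigma}\cdot\sigma|v|\sqrt L\le2\tau\sqrt L .$$

By Lemma 3, each differing transition contributes $O(\tau L)$ with high probability. The total log-likelihood ratio is $O(\tau L^3)=O(\epsilon/L)$, in either direction.

Chaining (ii) and (iii) shows that, for every faithful $\Gamma$ and every set $S$ of outputs,

$$P_x(S\mid\Gamma)\le e^{O(\epsilon/L)}P_{x'}(S\mid\Gamma)+\delta/4 .$$

Integrate this over the good event of (i), and add the probability of its complement. This gives $P_x(S)\le e^{O(\epsilon/L)}P_{x'}(S)+\delta$. For large $C_0$, the exponent is at most $\epsilon$. ∎
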